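# A Short Analysis of Divide and Conquer for Linear Arrangement with Exponent α

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Charikar, Makarychev and Makarychev on ordering the vertices of a graph when an edge of length $\ell$ costs $\ell^\alpha$. The theorem says that recursive balanced partitioning, with the separator algorithm of Arora, Rao and Vazirani, is a randomized $O\big(\frac{\sqrt{\log n}}{\alpha(1-\alpha)}\big)$-approximation for every $\alpha\in(0,1)$. The original proof goes through an auxiliary optimization problem on hierarchical decompositions. Ours compares the algorithm's cuts directly with the optimal ordering, using one averaging argument and one integral. It works for all $\alpha\in(0,1)$ at once, treats the separator algorithm as a black box, and extends to directed graphs.

## 1 Introduction

A *linear arrangement* of a graph $G=(V,E)$ with $n\ge 2$ vertices is a bijection $\phi:V\to\{1,\dots,n\}$. We study the problem of finding a cheap arrangement when the cost of an edge is a concave power of its length.

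**Definition 1.1.** (MINIMUM LINEAR ARRANGEMENT WITH EXPONENT $\alpha$) *The goal is to minimize*
$$\mathit{cost}_\alpha(\phi)=\sum_{(u,v)\in E}|\phi(u)-\phi(v)|^\alpha$$
*over all linear arrangements $\phi$ of $G$. The minimum is denoted by $OPT_\alpha$.*

The use of recursive balanced partitioning for arrangement problems goes back to Leighton and Rao [11] and Hansen [9]. Their analysis loses a factor of $\log n$, the depth of the recursion, on top of the ratio of the separator algorithm. Even, Naor, Rao and Schieber [7] obtained the ratio $O(\log n\log\log n)$ for $\alpha=1/d$, with $d$ a fixed integer, using spreading metrics.

Charikar, Makarychev and Makarychev then proved that the depth of the recursion need not be paid for when $0<\alpha<1$. Their main theorem [5, Theorem 4.1] gives the ratio $O\big(\frac{\sqrt{\log n}}{\alpha(1-\alpha)}\big)$. For undirected graphs and $\alpha=1$, a recent preprint of Janfaza and Qaempanah [10] reaches $O(\sqrt{\log n})$ by a different method.

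The paper [5] also announces, as a consequence of its theorem, an $O(\sqrt{\log n})$-approximation for embedding a graph in a $d$-dimensional grid. Rotter and Vygen [12] later showed that the reduction behind this consequence can lose a factor of $\Theta(\log n)$, so the deduction is invalid (see also [8, Section 1.1] and Remark 3.2). The theorem itself is unaffected. We prove the theorem in full and claim no approximation guarantee for grid embedding.

**Our results.** We give a new analysis of the algorithm of [5]. It is the following procedure, called on $C=V$.

> *Arrange*$(C)$:
> 1. If $C$ is a single vertex, return it.
> 2. Otherwise, run a separator algorithm on the induced graph $G[C]$ to get a cut $(S,T)$.
> 3. Return *Arrange*$(S)$ followed by *Arrange*$(T)$.

Suppose that each cut has at least a $c$ fraction of the vertices on either side, and that its size is at most $\beta$ times that of the best $1/3$-balanced cut. We show that the output then costs at most
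$$\frac{6\beta}{c\,\alpha(1-\alpha)}\,OPT_\alpha$$
for all $\alpha\in(0,1)$ simultaneously. The proof of this bound uses no outside result. The algorithm of Arora, Rao and Vazirani [2], which is also the subroutine in [5], supplies a constant $c$ and $\beta=O(\sqrt{\log n})$.

The idea is to restrict the optimal arrangement to each set $C$ that the algorithm cuts. The restricted order exhibits a cheap balanced cut of $C$. This lets us pay for cutting $C$ by charging $O(\beta)\,|C|^\alpha\min(1,\ell/|C|)$ to each edge inside $C$, where $\ell$ is the edge's optimal length. The charge decays as $|C|$ moves away from $\ell$ in either direction, so the total does not grow with the depth of the recursion.

By contrast, the proof in [5] first converts the optimal arrangement into a random hierarchical decomposition. It then approximates the best decomposition by a version of the algorithm that is synchronized level by level. This requires comparing cuts with multiway partitions, and a second summation over levels. We need no auxiliary problem, comparison hierarchy, multiway partitions or levels.

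The tools we use are not new. Averaging over the middle cuts of an ordering is the classical lower bound for linear arrangement [11], and [5] uses such random cuts to build its decomposition. Assigning disjoint ranges of sizes to nested clusters is a device of Charikar and Chatziafratis [4, Claim 2.2]. They analyzed recursive partitioning for hierarchical clustering, as did Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu [6] by charging to edges. Both of those analyses compare with an optimal tree, so applying them here would still require converting arrangements to trees. Our contribution is to skip the tree by averaging inside the algorithm's own clusters.

**Directed Case.** In the directed problem of [5], only edges that point forward in the arrangement are paid for. The same proof gives the same guarantee when Step 2 uses a directed separator algorithm.

Section 2 bounds the size of a single cut. Section 3 adds up these bounds and proves the theorem. Section 4 treats directed graphs.

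## 2 Balanced Separator

In this section, we state what we need from the subroutine and bound the size of its cuts in terms of an arbitrary arrangement.

Let $C\subseteq V$ have at least two vertices, and let $E(C)$ be the set of edges with both endpoints in $C$. A *cut* of $C$ is a partition $(S,T)$ of $C$. Its *size* is the number of edges between $S$ and $T$. It is *$c$-balanced* if $|S|,|T|\ge c|C|$.

**Definition 2.1.** *Let $0<c\le 1/3$ and $\beta\ge1$. A $(c,\beta)$-separator of $C$ is a $c$-balanced cut whose size is at most $\beta$ times the minimum size of a $1/3$-balanced cut of $C$.*

**Theorem 2.1.** (Arora, Rao and Vazirani [2]) *For some absolute constant $c>0$, a randomized polynomial time algorithm finds, with probability at least $1/2$, a $(c,O(\sqrt{\log s}))$-separator of any graph on $s\ge2$ vertices.*

**Lemma 2.1.** *Let $\phi$ be a linear arrangement of $G$, and let $\ell_e$ be the length of the edge $e$ in $\phi$. Every set $C\subseteq V$ with $s\ge2$ vertices has a $1/3$-balanced cut of size at most*
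$$6\sum_{e\in E(C)}\min\Big(1,\frac{\ell_e}{s}\Big).$$

*Proof.* List the vertices of $C$ in the order given by $\phi$. Let $S$ consist of the first $k$ of them, where $k$ is a uniformly random integer in $[s/3,\,2s/3]$. The cut $(S,C\setminus S)$ is $1/3$-balanced, and the number of choices for $k$ is
$$s-2\lceil s/3\rceil+1\ \ge\ (s-1)/3\ \ge\ s/6 .$$
The endpoints of an edge $e\in E(C)$ are at most $\ell_e$ apart in the list, so at most $\ell_e$ choices separate them. Hence $e$ is cut with probability at most $\min(1,6\ell_e/s)\le 6\min(1,\ell_e/s)$. Some choice of $k$ gives a cut whose size is at most the expected size. ∎

## 3 Approximation Algorithm for Minimum Linear Arrangement

We now add up the bound of Lemma 2.1 over the recursion, one edge at a time.

**Theorem 3.1.** *If every cut used by Arrange$(V)$ is a $(c,\beta)$-separator, then its output $\psi$ satisfies*
$$\mathit{cost}_\alpha(\psi)\le\frac{6\beta}{c\,\alpha(1-\alpha)}\,OPT_\alpha\qquad\text{for every }\alpha\in(0,1).$$

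*Proof.* Fix $\alpha$, and let $\ell_e$ be the length of $e$ in an optimal arrangement. Call the sets cut in Step 2 *clusters*, and write $\mathit{cut}(C)$ for the size of the cut chosen for the cluster $C$.

Each edge is cut in exactly one cluster $C$. Its length in $\psi$ is then less than $|C|$, because $C$ occupies consecutive positions. By Lemma 2.1,
$$\mathit{cost}_\alpha(\psi)\ \le\ \sum_C|C|^\alpha\,\mathit{cut}(C)\ \le\ 6\beta\sum_{e\in E}\ \sum_{C:\,e\in E(C)}|C|^\alpha\min\Big(1,\frac{\ell_e}{|C|}\Big).\tag{1}$$

Fix an edge $e$, and let $h_e(t)=t^{\alpha-1}\min(1,\ell_e/t)$ for $t>0$. This function is positive and nonincreasing, and
$$\int_0^\infty h_e(t)\,dt=\int_0^{\ell_e}t^{\alpha-1}\,dt+\ell_e\int_{\ell_e}^\infty t^{\alpha-2}\,dt=\frac{\ell_e^\alpha}{\alpha(1-\alpha)}.\tag{2}$$

The term of $C$ in the inner sum of (1) equals $|C|\,h_e(|C|)$. The interval $I_C=\big((1-c)|C|,\,|C|\big]$ has length $c|C|$, so this term is at most $\frac1c\int_{I_C}h_e$. The clusters containing $e$ form a chain, each at most $1-c$ times as large as the previous one, so their intervals are disjoint. By (2), the inner sum is therefore at most $\ell_e^\alpha/(c\,\alpha(1-\alpha))$. Since $\sum_e\ell_e^\alpha=OPT_\alpha$, the theorem follows. ∎

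The theorem of Charikar, Makarychev and Makarychev now follows by plugging in the separator algorithm.

**Theorem 3.2.** *Given an undirected graph on $n\ge2$ vertices, one can find in randomized polynomial time a linear arrangement $\psi$ such that, with probability at least $1-1/n$,*
$$\mathit{cost}_\alpha(\psi)\le O\left(\frac{\sqrt{\log n}}{\alpha(1-\alpha)}\right)OPT_\alpha\qquad\text{for all }\alpha\in(0,1).$$
*The implied constant is absolute.*

*Proof.* In Step 2, run the algorithm of Theorem 2.1 independently $\lceil 2\log_2 n\rceil$ times and keep the smallest $c$-balanced cut found. If there is none, take any $c$-balanced cut. The result fails to be a $(c,O(\sqrt{\log n}))$-separator with probability at most $1/n^2$. Step 2 is executed $n-1$ times, so the running time is polynomial, and Theorem 3.1 applies with probability at least $1-1/n$. ∎

The proof is complete. The two remarks below only clarify its scope.

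**Remark 3.1.** The same argument recovers the classical bound at the endpoints. For every $\alpha\in[0,1]$, the function $h_e$ is nonincreasing, and $h_e(t)\le\ell_e^\alpha/t$ because $\min(1,x)\le x^\alpha$. All intervals $I_C$ lie in $[1,n]$. Integrating over this range alone gives the ratio $(6\beta/c)\ln n$.

**Remark 3.2.** Identity (2) also exhibits the gap found by Rotter and Vygen [12]. Let $G$ be the $\sqrt n\times\sqrt n$ grid graph, which embeds in the two-dimensional grid with total edge length less than $2n$. Take $\alpha=1/2$ and an optimal linear arrangement.

For an integer $1\le k\le n/2$, break the arrangement into blocks at every $k$-th gap, with a uniformly random offset. An edge $e$ is cut with probability $\min(1,\ell_e/k)$. Every set $A$ of at most $n/2$ grid vertices has at least $\sqrt{|A|}$ boundary edges [3]. So each block $A$ has at least $|A|/\sqrt k$ of them, and at least $n/(2\sqrt k)$ edges are cut. Hence $\sum_e h_e(k)\ge n/(2k)$.

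Summing over $k$ and using $\sum_{k\ge1}h_e(k)\le\int_0^\infty h_e=4\sqrt{\ell_e}$, we get $OPT_{1/2}=\Omega(n\log n)$. This is why a guarantee relative to $OPT_{1/2}$ does not transfer to grid embedding with constant loss.

## 4 Directed Version

In this section, $G$ is a directed graph. An edge $(u,v)$ is *forward* in $\phi$ if $\phi(u)<\phi(v)$, and $\mathit{cost}_\alpha(\phi)$ is the sum of $(\phi(v)-\phi(u))^\alpha$ over the forward edges. The size of a cut $(S,T)$ counts only the edges from $S$ to $T$. With this notion of size, the statement of Theorem 2.1 holds for directed graphs, by a theorem of Agarwal, Charikar, Makarychev and Makarychev [1].

**Theorem 4.1.** *With these definitions, Theorems 3.1 and 3.2 hold for directed graphs.*

*Proof.* Let $\phi$ be an optimal arrangement, and let $F$ be its set of forward edges. In the proof of Lemma 2.1, the set $S$ precedes $C\setminus S$ in $\phi$, so every edge from $S$ to $C\setminus S$ belongs to $F$. The lemma therefore holds with the sum restricted to $E(C)\cap F$.

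The algorithm places $S$ before $T$. So an edge is forward in $\psi$ exactly when it goes from $S$ to $T$ in the cut that separates its endpoints. Thus (1) holds with the sum over $e\in E$ restricted to $e\in F$. The bound on the inner sum is unchanged, and $\sum_{e\in F}\ell_e^\alpha=OPT_\alpha$. This proves Theorem 3.1 for directed graphs. Theorem 3.2 follows as before, with [1] in place of [2]. ∎
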